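\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,mathtools}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\XP}{\textsf{XP}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\W}{\textsf{W[1]}}
\newcommand{\MIP}{\textup{MIP}(\varphi)}
\DeclareMathOperator{\td}{td}

\begin{document}
\title{A Dichotomy for Convex Objectives in MIPs with Small Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mixed-integer linear programming is fixed-parameter tractable in the largest coefficient and the primal or dual treedepth of the constraint matrix. Brand, Koutecký and Ordyniak proved this by bounding the denominators of optimal solutions.

We determine how far their result extends beyond linear objectives. Fix any continuous convex function $\varphi\colon[0,1]\to\R$ and allow terms $\varphi(x_i)$ in the objective. Unless $\varphi$ is piecewise linear with finitely many breakpoints, all rational, the denominators are unbounded and the problem is \W-hard for dual treedepth under Turing reductions, even with coefficients $0,\pm1$. So whenever the denominator bound fails for $\varphi$, the algorithmic result fails too, unless $\FPT=\W$. The proof first shows that strict inequalities alone make mixed-integer feasibility \W-hard for dual treedepth.

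If $\varphi$ is strictly convex on some interval, the problem is \NP-hard already for dual treedepth two. So is finding a mixed-integer solution of least Euclidean norm. For semialgebraic $\varphi$ we classify primal and dual treedepth separately, and the two boundaries of fixed-parameter tractability differ.
\end{abstract}

\section{Introduction}
Integer linear programming (ILP) becomes tractable when the constraint matrix $A$ has small entries and a shallow recursive block structure. The \emph{primal graph} of $A$ joins two columns if some row is non-zero in both, and the \emph{dual graph} is the primal graph of $A^\intercal$. Write $\td_P(A)$ and $\td_D(A)$ for their treedepths. ILP is fixed-parameter tractable (\FPT) in $a=\|A\|_\infty$ and $d=\min\{\td_P(A),\td_D(A)\}$, that is, an instance $I$ can be solved in time $f(a,d)|I|^{O(1)}$~\cite{KLO,EHKKLO}. When all variables are integral, this extends to separable convex objectives~\cite{EHKKLO}.

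Brand, Koutecký and Ordyniak~\cite{BKO} carried the linear case over to mixed-integer programs (MILPs). They bound the \emph{fractionality} of an instance, the least $M$ such that some optimum has only rational entries with denominators at most $M$, and then scale the instance to an ILP. They also point out that this method breaks for nonlinear objectives: minimizing $\sum_i x_i^2$ subject to $\sum_{i=1}^n x_i=1$ forces the denominator $n$. That example is trivial to solve, so it only limits the method. Hardness was later proved for separable convex objectives that are part of the input~\cite{BKLO}, by reductions which store the instance in the breakpoints of the objective. These reductions do not apply to any one fixed function, such as the square.

We ask for which fixed functions the theorem of~\cite{BKO} remains true. For a continuous convex $\varphi\colon[0,1]\to\R$, let $\MIP$ be the problem
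\[
\min\Big\{\ve c\ve x+\sum_{i\in S}\varphi(x_i)\ \Big|\ A\ve x=\ve b,\ \ve l\le\ve x\le\ve u,\ \ve x\in\Z^{n_\Z}\times\R^{n_\R}\Big\}.
\]
Here $A,\ve b,\ve l,\ve u$ are integral, $\ve c$ is rational, and $S$ is a set of continuous variables with bounds $[0,1]$. The case $S=\emptyset$ is MILP. To \emph{solve} an instance means to report infeasibility or to output the values of the integer variables in some optimum, so no irrational number has to be represented. Hardness refers to Turing reductions, and \emph{piecewise linear} always means with finitely many pieces.

Our main result says that no other method can reach further than bounded fractionality does.

\begin{theorem}\label{thm:main}
Let $\varphi\colon[0,1]\to\R$ be continuous and convex.
\begin{enumerate}
\item If $\varphi$ is piecewise linear with rational breakpoints, then the fractionality of $\MIP$ is bounded in terms of $\varphi$, $\|A\|_\infty$ and $\min\{\td_P(A),\td_D(A)\}$. If moreover its slopes are algebraic, then $\MIP$ is \FPT{} in the last two parameters.
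\item Otherwise, the fractionality is unbounded already for $\|A\|_\infty=1$ and $\td_D(A)=2$, and $\MIP$ is \W-hard parameterized by $\td_D(A)$, even for $\|A\|_\infty=1$ and $\ve c=\ve 0$.
\end{enumerate}
\end{theorem}

Part~1 is essentially known: the conference version of~\cite{BKO} treats integer breakpoints, and rational ones follow by scaling. The new statement is part~2. It assumes no smoothness or strict convexity, and one reduction, which never evaluates $\varphi$, works for all these functions.

The idea is that every such $\varphi$ can simulate a strict inequality. Strict inequalities are harmless in pure integer and in pure linear programs, but not in mixed ones. Recall that \XP{} means polynomial time for all fixed parameter values.

\begin{theorem}\label{thm:strict}
Consider the feasibility of mixed-integer linear systems with integral data and finite bounds in which strict inequalities are allowed. It is \W-hard parameterized by $\td_D(A)$, even for $\|A\|_\infty=1$. It is in \XP{} parameterized by $\|A\|_\infty$ and $\td_D(A)$, and \FPT{} parameterized by $\|A\|_\infty$ and $\td_P(A)$.
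\end{theorem}

For curved objectives we get stronger lower bounds. The next two theorems apply to the square and to the cubic $x^3+2x^2-x$ considered in~\cite{BKO}.

\begin{theorem}\label{thm:np}
The following problems are strongly \NP-hard for $\td_D(A)=2$:
\begin{enumerate}
\item minimizing $\|\ve x\|_2$ over the mixed-integer solutions of $A\ve x=\ve b$, with or without the bounds $\ve 0\le\ve x\le\ve 1$, where $A$ is a totally unimodular $0/1$ matrix and $\ve b$ is integral;
\item $\MIP$ with $\|A\|_\infty=2$, for every continuous convex $\varphi$ that is strictly convex on some open interval.
\end{enumerate}
\end{theorem}

The first problem is polynomial when all variables are continuous, and also when all are integral~\cite{HS}. For $\td_D(A)=1$ a program splits into single rows, where the few-rows algorithm of~\cite{BKLO} applies.

\begin{theorem}\label{thm:primal}
Let $\varphi$ be continuous and convex, and suppose that on some open interval it is twice continuously differentiable and not affine. Then $\MIP$ with $\|A\|_\infty=1$ is \W-hard parameterized by $d=\td_P(A)$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(d)|I|^{o(2^d)}$ for any computable $f$.
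\end{theorem}

Some assumption is needed in both theorems. The next result shows that part~2 of Theorem~\ref{thm:main} cannot in general be strengthened to \NP-hardness at constant depth, or transferred to primal treedepth, unless $\textsf{P}=\NP$ or $\FPT=\W$, respectively.

\begin{theorem}\label{thm:alg}
Let $\varphi$ be convex and piecewise linear with algebraic breakpoints and slopes. Then $\MIP$ is \FPT{} parameterized by $\|A\|_\infty$ and $\td_P(A)$, and in \XP{} parameterized by $\|A\|_\infty$ and $\td_D(A)$.
\end{theorem}

Call $\varphi$ \emph{semialgebraic} if its graph is a Boolean combination of polynomial inequalities with rational coefficients. Such a function is analytic outside a finite set. So it is either piecewise linear with algebraic breakpoints and slopes, or analytic with $\varphi''>0$ on some interval. The theorems above therefore give the following.

\begin{corollary}
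For continuous convex semialgebraic $\varphi$, the complexity of $\MIP$ parameterized by $\|A\|_\infty$ and treedepth is as follows.
\begin{center}
\upshape\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\hline
$\varphi$ & example & primal & dual\\ \hline
piecewise linear, all breakpoints rational & $|x-1/2|$ & \FPT & \FPT\\
piecewise linear, some breakpoint irrational & $|x-1/\sqrt2|$ & \FPT & \W-hard, in \XP\\
not piecewise linear & $x^2$ & \W-hard & \NP-hard at depth $2$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\subsection*{Related Work}
The closest work is by Brand, Koutecký, Lassota and Ordyniak~\cite{BKLO}. They show that MILPs with fractional bounds are \NP-hard for $n$-fold matrices and \W-hard for $2$-stage stochastic matrices, and they turn these bounds into breakpoints of a separable convex objective. Their objectives depend on the instance, while their blocks have bounded size. Our function is fixed, while our blocks have bounded treedepth but many columns. Recent algorithms for nonlinear block-structured programs include those of Ligthart~\cite{Lig} for separable convex integer programs and of Del Pia~\cite{DP} for two-stage mixed-integer quadratic programs.

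Kawase, Nishimura and Sumita~\cite{KNS} prove that allocating a mix of divisible and indivisible goods is \NP-hard for every fixed symmetric strictly convex objective. This is a precedent for Theorem~\ref{thm:np}, without a bound on treedepth. Our proof of that theorem rests on Wojtczak's observation~\cite{Woj} that \textsc{Partition} is strongly \NP-hard for rational numbers, and uses his idea of prime denominators. Simulating a large coefficient by many equal variables is a device familiar from the hardness of ILP with small incidence treedepth~\cite{EGKOPW}. With small dual treedepth these equalities cannot simply be written down, so we enforce them through strict inequalities or through the objective. Our algorithms extend the scaling argument of~\cite{BKO}.

\section{Preliminaries}
Vectors are in boldface, $[n]=\{1,\dots,n\}$, and $n=n_\Z+n_\R$ is the number of variables. For parameterized complexity and the ETH, see~\cite{Cygan}.

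\subsection{Treedepth and Integer Programs}
An \emph{elimination forest} of a graph is a rooted forest on its vertices in which the ends of every edge are an ancestor and a descendant. Its \emph{height} is the largest number of vertices on a root-leaf path, and the \emph{treedepth} is the least possible height. A path on $k-1$ vertices has treedepth $\lceil\log_2k\rceil$. Passing to a submatrix increases neither $\td_P$ nor $\td_D$.

We use weak inequalities freely. A continuous slack variable with suitable integral bounds turns each into an equation. Adding these variables leaves the dual graph unchanged and raises $\td_P$ by at most one.

\begin{proposition}[\cite{KLO,EHKKLO}]\label{prop:ilp}
There are computable $f,h$ such that an ILP with $\|A\|_\infty\le a$ can be solved in time $f(a,d)|I|^{O(1)}$ if $\td_P(A)\le d$, and in time $(2a)^{h(d)}|I|^{O(1)}$ if $\td_D(A)\le d$.
\end{proposition}

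The \emph{Graver basis} of $A$ consists of the non-zero integral kernel vectors that are not a sum of two such vectors from a common orthant.

\begin{proposition}[\cite{KPW}]\label{prop:graver}
If $\|A\|_\infty\le a$ and $\td_D(A)\le d$, then every element of the Graver basis of $A$ has $\ell_1$-norm at most $\Gamma:=(2a+1)^{2^d}$.
\end{proposition}

We need the fractionality bound of~\cite{BKO} together with a norm bound.

\begin{lemma}\label{lem:inverse}
Let $M$ be invertible, and let $(M\ \ve v)$ be an integral matrix with entries of absolute value at most $a$ and dual treedepth at most $d$. Then $\|M^{-1}\ve v\|_1\le\Gamma$, and $\Gamma!\,M^{-1}\ve v$ is integral.
\end{lemma}
\begin{proof}
The kernel of $(M\ \ve v)$ is the line through $(M^{-1}\ve v,-1)$. Let $t$ be the least positive integer for which $t(M^{-1}\ve v,-1)$ is integral. This vector lies in the Graver basis, so $t(\|M^{-1}\ve v\|_1+1)\le\Gamma$. \qed
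\end{proof}

\subsection{Two Classical Inequalities}
\begin{lemma}[Jensen]\label{lem:jensen}
Let $\varphi$ be convex and let $x_1,\dots,x_p\in[0,1]$ have mean $\bar x$. Then $\sum_j\varphi(x_j)\ge p\varphi(\bar x)$. If equality holds, then $\varphi$ is affine on $[\min_jx_j,\max_jx_j]$.
\end{lemma}
\begin{proof}
We may assume that the $x_j$ are not all equal. Then $0<\bar x<1$, so $\varphi$ has a supporting line $\ell$ at $\bar x$. The difference of the two sides is $\sum_j(\varphi-\ell)(x_j)$. The function $\varphi-\ell$ is non-negative and convex, so if it vanishes at all $x_j$, it vanishes between them. \qed
\end{proof}

We also use \emph{Liouville's inequality}. For fixed real algebraic numbers $\omega_0,\dots,\omega_r$ there is a constant $C$ such that every non-zero sum $\sum_jw_j\omega_j$ with $\ve w\in\Z^{r+1}$ has absolute value at least $(2\|\ve w\|_\infty)^{-C}$.

\section{Algorithms for Piecewise Linear Objectives}
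All our positive results come from one reduction to ILP. Fix integers $r\ge0$ and $D,H\ge1$, and let $\omega_0=1,\omega_1,\dots,\omega_r$ be reals that are linearly independent over $\Q$. An \emph{$\omega$-MILP} is an MILP with integral $A$ and $\ve b$, a real objective vector, and bounds
\[
\ve l=\frac1D\sum_{j=0}^r\omega_j\ve l^j,\qquad \ve u=\frac1D\sum_{j=0}^r\omega_j\ve u^j,
\]
where all $\ve l^j,\ve u^j$ are integral and $\|\ve l^j\|_\infty,\|\ve u^j\|_\infty\le H$ for $j\ge1$. Let $a,d\ge 1$ and $\|A\|_\infty\le a$. We distinguish the \emph{primal case} $\td_P(A)\le d$ and the \emph{dual case} $\td_D(A)\le d$, and set
\[
L:=\Gamma!\,D,\qquad
K:=\begin{cases}\Gamma!\,\Gamma Had&\text{in the primal case,}\\ \Gamma!\,\Gamma Hn&\text{in the dual case.}\end{cases}
\]
The factor $n$ is what separates the two cases.

\begin{lemma}\label{lem:structure}
A feasible $\omega$-MILP has an optimum $\ve x=\frac1L\sum_{j=0}^r\omega_j\ve x^j$ such that all $\ve x^j$ are integral and $\|\ve x^j\|_\infty\le K$ for $j\ge1$.
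\end{lemma}
\begin{proof}
Fix the integer variables as in some optimum, and take an optimal vertex of the remaining linear program. Let $B$ be the set of continuous variables strictly between their bounds, and $N$ the set of all other variables. Then $\ve x_N=\frac1D\sum_j\omega_j\ve y^j$ with integral $\ve y^j$ and $\|\ve y^j\|_\infty\le H$ for $j\ge1$. Put $\ve x_N^j=\Gamma!\,\ve y^j$.

The columns in $B$ are linearly independent, so a suitable subset of the equations reads $A_B\ve x_B+A_N\ve x_N=\ve b'$ with $A_B$ invertible. Accordingly, put
\[
\ve x_B^0=\Gamma!\,A_B^{-1}(D\ve b'-A_N\ve y^0),\qquad \ve x_B^j=-\Gamma!\,A_B^{-1}A_N\ve y^j\quad(j\ge1).
\]
Appending a unit column to a matrix does not change its dual graph. Apply Lemma~\ref{lem:inverse} with unit vectors $\ve v$, taking $M=A_B$ in the dual case and $M=A_B^\intercal$ in the primal case. It shows that $\Gamma!\,A_B^{-1}$ is integral, and hence so are all $\ve x^j$.

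In the primal case it also shows that the rows of $A_B^{-1}$ have $\ell_1$-norm at most $\Gamma$. Each row of $A$ has at most $d$ non-zero entries, so $\|A_N\ve y^j\|_\infty\le Had$ for $j\ge1$. In the dual case, Lemma~\ref{lem:inverse} applied to the columns of $A_N$ bounds all entries of $A_B^{-1}A_N$ by $\Gamma$. In both cases $\|\ve x^j\|_\infty\le K$ for $j\ge 1$. \qed
\end{proof}

Call $\ve P=(P_0,\dots,P_r)\in\Z^{r+1}$ \emph{faithful} if $\sum_jw_jP_j$ and $\sum_jw_j\omega_j$ have the same sign for all $\ve w\in\Z^{r+1}$ with $|w_1|,\dots,|w_r|\le2K$.

\begin{lemma}\label{lem:lift}
Given a faithful $\ve P$, an $\omega$-MILP reduces to an integer program with a real linear objective whose constraints depend on $\omega$ only through $\ve P$. Its coefficients are at most $L\max\{a,\|\ve P\|_\infty\}$, and its primal or dual treedepth, respectively, is at most $(r+1)d+2$.
\end{lemma}
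\begin{proof}
Use integer vectors $\ve x^0,\dots,\ve x^r$ as variables and minimize the cost of $\ve x=\frac1L\sum_j\omega_j\ve x^j$. Require $A\ve x^0=L\ve b$, and $A\ve x^j=\ve 0$ and $\|\ve x^j\|_\infty\le K$ for $j\ge1$. For each $i\in[n]$ require
\begin{equation}\label{eq:bounds}
\sum_jP_j(x_i^j-\Gamma!\,l_i^j)\ge0,\qquad\sum_jP_j(\Gamma!\,u_i^j-x_i^j)\ge0.
\end{equation}
If $x_i$ is an integer variable, fix $x_i^j=0$ for $j\ge1$ and replace $x_i^0$ by $L$ times an integer variable. As $P_0>0$, the inequalities~\eqref{eq:bounds} also give finite bounds on $\ve x^0$.

Since $\Gamma!\,H\le K$ and $\ve P$ is faithful, \eqref{eq:bounds} is equivalent to $l_i\le x_i\le u_i$. So every solution yields a feasible $\ve x$. Conversely, the optimum of Lemma~\ref{lem:structure} satisfies all the constraints, by linear independence of the $\omega_j$.

In an elimination forest for $A$, replace every vertex by a path through its $r+1$ copies. In the primal case only slack variables remain to be placed. In the dual case, hang the two rows~\eqref{eq:bounds} for $i$, as a path, below the deepest row containing a copy of $x_i$, or make them a new tree if there is no such row. \qed
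\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg} and of Theorem~\ref{thm:main}, part~1]
Let $\varphi$ be affine between consecutive points of $0=\theta_0<\theta_1<\dots<\theta_m=1$, where $\theta_1,\dots,\theta_{m-1}$ are its breakpoints. Replace each $x_i$ with $i\in S$ by a sum of $m$ continuous variables. The $h$-th has bounds $[0,\theta_h-\theta_{h-1}]$, and its cost coefficient is $c_i$ plus the $h$-th slope. By convexity this is an equivalent problem. The dual graph is unchanged, and $\td_P$ grows by a factor of at most $m$.

The result is an $\omega$-MILP, where $\omega_0=1,\dots,\omega_r$ is a basis of the rational span of the $\theta_h$, and $r,D,H$ depend only on $\varphi$. If the breakpoints are rational, then $r=0$. In this case Lemma~\ref{lem:structure} bounds the fractionality by $L$, and $\ve P=(1)$ is faithful.

Suppose that the breakpoints are algebraic, and let $\ve w\neq\ve 0$ be integral with $|w_1|,\dots,|w_r|\le2K$. Either $|\sum_jw_j\omega_j|\ge1$ or $|w_0|=O(K)$. By Liouville's inequality, $|\sum_jw_j\omega_j|\ge(2K)^{-C}$ for an integer $C$ depending only on $\varphi$. Let $Q=(r+1)(2K)^{C+1}$ and $P_j=\lfloor Q\omega_j\rfloor$. Then
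\[
\Big|\sum_jw_jP_j-Q\sum_jw_j\omega_j\Big|\le2Kr<Q\Big|\sum_jw_j\omega_j\Big|,
\]
so $\ve P$ is faithful, and $\|\ve P\|_\infty=K^{O(1)}$.

If the slopes are algebraic too, the objective coefficients in Lemma~\ref{lem:lift} are rational combinations of finitely many fixed algebraic numbers. By Liouville's inequality, rounding them to polynomially many bits preserves every strict comparison between feasible points. We obtain an ILP. Its coefficients are bounded in terms of $\varphi,a,d$ if $r=0$ or in the primal case, and are polynomial in $n$ for fixed $\varphi,a,d$ in the dual case. Proposition~\ref{prop:ilp} gives all the claimed running times. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:strict}, algorithms]
Introduce slack variables, and give those of the strict inequalities the lower bound $\varepsilon>0$. If the system is feasible, the new one is feasible for all small $\varepsilon$. If it is infeasible, the new one is infeasible for all $\varepsilon$. For irrational $\varepsilon<1/(2K)$ we have an $\omega$-MILP with $\omega=(1,\varepsilon)$ and $D=H=1$, and $\ve P=(2K+1,1)$ is faithful. The constraints produced by Lemma~\ref{lem:lift} do not depend on $\varepsilon$, so it suffices to test their feasibility using Proposition~\ref{prop:ilp}. \qed
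\end{proof}

\section{Hardness Results}
\subsection{Strict Inequalities}
\textsc{Unary Bin Packing} asks whether items of positive integer sizes $s_1,\dots,s_m$, given in unary, fit into $k$ bins of capacity $B$. It is \W-hard parameterized by $k$~\cite{JKMS}. Let $s=\max_js_j$.

\begin{proof}[of Theorem~\ref{thm:strict}, hardness]
For $i\in[k]$, $j\in[m]$ and $t\in[s_j]$, take binary variables $w_{ij}$ and $z_{ijt}$ and continuous variables $y_{ijt}\in[0,1]$. Impose
\begin{align}
\textstyle\sum_{j,t}z_{ijt}&\le B&&\text{for all }i,\label{eq:cap}\\
\textstyle\sum_iw_{ij}&=1&&\text{for all }j,\label{eq:assign}\\
\textstyle w_{ij}+\sum_ty_{ijt}&\le1&&\text{for all }i,j,\label{eq:budget}\\
y_{ijt}+z_{ijt}&>0&&\text{for all }i,j,t.\label{eq:strict}
\end{align}
If $w_{ij}=1$, then all $y_{ijt}$ vanish by~\eqref{eq:budget}, and all $s_j$ variables $z_{ijt}$ equal $1$ by~\eqref{eq:strict}. So in every solution, $\ve w$ describes a valid packing. Conversely, given a packing $\ve w$, set $z_{ijt}=w_{ij}$ and $y_{ijt}=(1-w_{ij})/s_j$. This is a solution, and it even satisfies
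\begin{equation}\label{eq:margin}
y_{ijt}+z_{ijt}\ge1/s\qquad\text{for all }i,j,t.
\end{equation}

For the dual treedepth, start with a path through the $k$ rows~\eqref{eq:cap}, and make the rows~\eqref{eq:assign} children of its last vertex. Make row $(i,j)$ of~\eqref{eq:budget} a child of row $j$ of~\eqref{eq:assign}, and row $(i,j,t)$ of~\eqref{eq:strict} a child of row $(i,j)$ of~\eqref{eq:budget}. This is an elimination forest of height $k+3$. \qed
\end{proof}

\subsection{Arbitrary Convex Functions}
To replace~\eqref{eq:strict} by a weak inequality, we need a quantity that the objective forces to be positive but allows to be at most $1/s$. We do not need to know its value.

The \emph{Farey fractions} of order $2s$ are the reduced fractions in $[0,1]$ with denominator at most $2s$. Two consecutive ones, $p/q$ and $p'/q'$, satisfy $|p'q-pq'|=1$ and $q+q'>2s$~\cite[Chapter~III]{HW}. Name them so that $q'\ge q$. Then $q'>s$, and
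\[
\frac{p'}{q'}-\frac pq=\frac{\sigma}{qq'},\qquad\text{where }\sigma:=p'q-pq'\in\{-1,1\}.
\]
Call the pair \emph{good} if $\varphi$ is not affine on the interval between the two fractions. Unless $\varphi$ is piecewise linear with rational breakpoints, a good pair exists for every $s$.

The \emph{gadget} of a pair has $qq'$ variables $x_{\alpha\beta}$ for $\alpha\in[q]$ and $\beta\in[q']$, all in $S$. Its constraints and its \emph{output} $\varepsilon$ are
\[
\sum_{\beta=1}^{q'}x_{\alpha\beta}=p'\quad(\alpha\in[q]),\qquad\qquad\varepsilon:=\sigma\Big(\sum_{\alpha=1}^qx_{\alpha1}-p\Big).
\]
The output is an affine expression in which the variables have coefficients $\pm1$.

\begin{lemma}\label{lem:gadget}
The minimum of $\sum_{\alpha,\beta}\varphi(x_{\alpha\beta})$ over a gadget is attained by an assignment with $\varepsilon=1/q'<1/s$. If the pair is good, then $\varepsilon>0$ in every assignment of minimum cost.
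\end{lemma}
\begin{proof}
By Lemma~\ref{lem:jensen}, each row $\alpha$ costs at least $q'\varphi(p'/q')$. Setting all variables to $p'/q'$ attains this bound, and gives $\varepsilon=\sigma(qp'/q'-p)=1/q'$.

In any assignment of minimum cost, Lemma~\ref{lem:jensen} holds with equality in each row. So $\varphi$ is affine on the interval spanned by the values in that row. This interval contains their mean $p'/q'$. If the pair is good, it therefore cannot contain $p/q$. Hence all values in the row lie strictly on the same side of $p/q$ as $p'/q'$ does. In particular $\sigma(x_{\alpha1}-p/q)>0$. Summing over the $q$ rows gives $\varepsilon>0$. \qed
\end{proof}

For the pair $0/1$ and $1/(2s)$ and the function $x^2$, the gadget is exactly the example of~\cite{BKO} recalled in the introduction.

\begin{proof}[of Theorem~\ref{thm:main}, part~2]
For the fractionality, take $s$ gadgets of a good pair, with outputs $\varepsilon_1,\dots,\varepsilon_s$, and add the row $\sum_t\varepsilon_t\le1$. Then $\|A\|_\infty=1$ and $\td_D(A)=2$. By Lemma~\ref{lem:gadget}, all gadgets can have minimum cost simultaneously, so they do in every optimum. Thus every optimum has some $t$ with $0<\varepsilon_t\le1/s$. If its denominators are at most $M$, then $M!\,\varepsilon_t$ is an integer, and so $M!\ge s$. As $s$ is arbitrary, the fractionality is unbounded.

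For hardness, take an instance of \textsc{Unary Bin Packing}. For each of the $O(s^2)$ pairs of consecutive Farey fractions of order $2s$, build an instance of $\MIP$ as follows. Keep \eqref{eq:cap}--\eqref{eq:budget}. Give each triple $(i,j,t)$ its own gadget, with output $\varepsilon_{ijt}$, and replace~\eqref{eq:strict} by
\begin{equation}\label{eq:weak}
y_{ijt}+z_{ijt}\ge\varepsilon_{ijt}.
\end{equation}
Let $\ve c=\ve 0$, and let $S$ consist of the gadget variables. The instance has polynomial size and $\|A\|_\infty=1$. Making the rows of each gadget children of its row~\eqref{eq:weak} shows that $\td_D(A)\le k+4$.

Solve all these instances, and accept if some returned $\ve w$ is a valid packing. This never accepts a no-instance. For a yes-instance, consider a good pair. By~\eqref{eq:margin} and Lemma~\ref{lem:gadget}, its instance has a feasible solution in which every gadget has minimum cost. Hence every gadget has minimum cost in every optimum, and all outputs are then positive. So every optimum satisfies \eqref{eq:cap}--\eqref{eq:strict}, and its $\ve w$ is a valid packing. \qed
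\end{proof}

\subsection{Dual Treedepth Two}
A strictly convex function splits a sum into exactly equal parts, so a single row can divide by a large number. We combine this with the following form of Wojtczak's result~\cite{Woj}, which we prove in order to get the parity conditions.

\begin{lemma}\label{lem:partition}
Given positive integers $w_i\le p_i$ in unary, with all $w_i$ even and all $p_i$ odd, it is \NP-hard to decide whether there are signs $\sigma_i\in\{-1,1\}$ with
\begin{equation}\label{eq:partition}
\sum_i\sigma_iw_i/p_i=0.
\end{equation}
\end{lemma}
\begin{proof}
\textsc{Not-All-Equal 3-Sat} is \NP-hard for formulas without negations in which each clause has three distinct variables and each variable occurs four times~\cite{DD}. Assign distinct primes $\pi_C\ge11$ of polynomial magnitude to the clauses. Take the number $2/\pi_C$ for each clause $C$, and the number $\sum_{C\ni v}2/\pi_C$ for each variable $v$. Each of these is below $1$, and has an even numerator and an odd denominator of polynomial magnitude.

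A signed sum of these numbers equals $2\sum_C\tau_C/\pi_C$, where $\tau_C=\sigma_C+\sum_{v\in C}\sigma_v$. If it vanishes, clearing denominators shows that $\pi_C$ divides $\tau_C$ for each $C$. Since $|\tau_C|\le4$, the sum vanishes if and only if all $\tau_C$ do. Finally, a sign $\sigma_C$ with $\tau_C=0$ exists if and only if the three signs $\sigma_v$ for $v\in C$ are not all equal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:np}]
In both parts we build one block with a single row for each $i$, and one linking row. The dual graph is then a star, and all numbers are polynomially bounded. Block $i$ has one integer variable $z_i$, and we write $\sigma_i=1-2z_i$.

\emph{Part 1.} Take continuous variables $x_{ij}$ for $j\in[p_i]$, and the constraints
\[
z_i+\sum_{j=1}^{p_i}x_{ij}=\frac{p_i+1}2\quad\text{for all }i,\qquad\qquad\sum_i\sum_{j=1}^{w_i}x_{ij}=\sum_i\frac{w_i}2.
\]
Each column has one $1$ in the block rows and at most one in the linking row, so $A$ is totally unimodular. For given $z_i$, the squared norm of block $i$ is at least
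\[
z_i^2+\frac1{p_i}\Big(\frac{p_i+1}2-z_i\Big)^2=\gamma_i+\frac{p_i+1}{p_i}\,z_i(z_i-1)\ge\gamma_i,\qquad\text{where }\gamma_i:=\frac{(p_i+1)^2}{4p_i}.
\]
The value $\gamma_i$ is attained exactly when $z_i\in\{0,1\}$ and $x_{ij}=\frac12+\frac{\sigma_i}{2p_i}$ for all $j$. These values lie in $[0,1]$, and for them the linking row is equivalent to~\eqref{eq:partition}. So the squared norm $\sum_i\gamma_i$ is attainable if and only if~\eqref{eq:partition} has a solution, and in that case every optimum provides one.

\emph{Part 2.} Let $\varphi$ be strictly convex on the open interval $J$, and pick $t_1<t_2<t_3$ in $J$. Fix a rational $\lambda$ strictly between the slopes of the chords of $\varphi$ over $[t_1,t_2]$ and $[t_2,t_3]$. Then $\psi(x):=\varphi(x)-\lambda x$ is smaller at $t_2$ than at $t_1$ and $t_3$, so it has a unique minimizer $\mu$, which lies in $J$. It strictly decreases on $[0,\mu]$ and strictly increases on $[\mu,1]$. After multiplying all $w_i$ and $p_i$ by a constant, we may assume $[\mu-1/p_i,\mu+1/p_i]\subset J$ for all $i$.

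Let $z_i$ be binary with cost zero. Take variables $x_{ij},x'_{ij}\in[0,1]$ for $j\in[p_i]$, each with cost $\psi$, and the constraints
\[
2z_i+\sum_{j=1}^{p_i}(x_{ij}-x'_{ij})=1\quad\text{for all }i,\qquad\qquad\sum_i\sum_{j=1}^{w_i}(x_{ij}-x'_{ij})=0.
\]
The means of the two groups in block $i$ differ by $\sigma_i/p_i$. By Lemma~\ref{lem:jensen}, the block costs at least
\[
\gamma_i:=p_i\min\{\psi(t)+\psi(t+1/p_i)\mid0\le t\le1-1/p_i\}.
\]
For either sign, this is attained with both groups constant.

Conversely, suppose that the block costs $\gamma_i$. Then the two means are $t$ and $t+1/p_i$ for a minimizing $t$. The monotonicity of $\psi$ on either side of $\mu$ gives $t\le\mu\le t+1/p_i$, so both means lie in $J$. The equality case of Lemma~\ref{lem:jensen} now forces both groups to be constant. Thus $x_{ij}-x'_{ij}=\sigma_i/p_i$ for all $j$. If this holds in every block, the linking row is~\eqref{eq:partition}. As in part~1, the cost $\sum_i\gamma_i$ is attainable if and only if~\eqref{eq:partition} has a solution, and then every optimum provides one. \qed
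\end{proof}

\subsection{Primal Treedepth}
Here we use the objective to create real constants, which are unknown to the reduction but have distinct sums. One continuous variable can then store a whole tuple of vertices.

\begin{proof}[of Theorem~\ref{thm:primal}]
In \textsc{Multicolored Clique} we are given a graph with $k$ vertex classes, each identified with $[N]$, and seek a clique with one vertex in each class. The problem is \W-hard, and under the ETH it has no $f(k)N^{o(k)}$ algorithm~\cite[Chapters~13 and~14]{Cygan}. Assume $k\ge3$ and $N\ge2$.

\emph{Constants.} Fix an open interval $J$ and $\kappa>0$ with $\kappa\le\varphi''\le2\kappa$ on $J$. Fix rationals $\lambda$ and $\delta>0$ with $[\lambda,\lambda+\delta]\subset\varphi'(J)$. For $i\in[k]$ and $v\in[N]$, let $\lambda_{iv}=\lambda+\delta v(4N)^{-i}$, and let $t_{iv}\in J$ satisfy $\varphi'(t_{iv})=\lambda_{iv}$. Then $t_{iv}$ is the unique minimizer of $\varphi(x)-\lambda_{iv}x$ on $[0,1]$, and $t_{i1}<\dots<t_{iN}$. For $v\ne v'$, the mean value theorem gives
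\[
\frac{\delta}{2\kappa}(4N)^{-i}\le|t_{iv}-t_{iv'}|\le\frac{\delta N}{\kappa}(4N)^{-i}.
\]
Since $\sum_{j>i}N(4N)^{-j}\le\frac13(4N)^{-i}$, the first position in which two tuples differ outweighs all later ones. So the sum $\sum_it_{iv_i}$ determines the tuple $(v_1,\dots,v_k)$.

A \emph{copy} of $t_{iv}$ is a variable in $S$ with linear cost coefficient $-\lambda_{iv}$. All other variables will have cost zero. Call a feasible solution \emph{exact} if every copy of every $t_{iv}$ has the value $t_{iv}$. If an exact solution exists, then the optima are precisely the exact solutions.

\emph{Clauses.} A \emph{clause} is a disjunction of at most four comparisons $x\le t_{iv}$ or $x\ge t_{iv}$, on variables $x\in[0,1]$. For each comparison, take a new copy $t$ of $t_{iv}$ and a new binary variable $z$, and require $x-t\le1-z$ or $t-x\le1-z$, respectively. Require the binary variables of the clause to have sum at least $1$. When the copies have their intended values, these constraints can be met if and only if the clause holds. A clause uses at most eight private variables, apart from slacks.

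\emph{The instance.} Take a continuous variable $s\in[0,k]$. For each pair $e=\{i,j\}\subseteq[k]$, take continuous variables $x^e_1,\dots,x^e_k\in[0,1]$ and $s^e_1,\dots,s^e_{k-1}\in[0,k]$. With $s^e_0:=0$ and $s^e_k:=s$, require $s^e_h-s^e_{h-1}=x^e_h$ for all $h\in[k]$. For each $h$, add the clauses
\begin{equation}\label{eq:member}
(x^e_h\ge t_{h1}),\qquad(x^e_h\le t_{hN}),\qquad(x^e_h\le t_{hv}\ \vee\ x^e_h\ge t_{h,v+1})\quad\text{for }v\in[N-1],
\end{equation}
which say that $x_h^e\in\{t_{h1},\dots,t_{hN}\}$. For each non-adjacent pair of a vertex $u$ in class $i$ and a vertex $v$ in class $j$, add the clause
\begin{equation}\label{eq:nonedge}
x^e_i\le t_{i,u-1}\ \vee\ x^e_i\ge t_{i,u+1}\ \vee\ x^e_j\le t_{j,v-1}\ \vee\ x^e_j\ge t_{j,v+1},
\end{equation}
omitting comparisons with an index outside $[N]$. Given~\eqref{eq:member}, it says that $(x^e_i,x^e_j)\ne(t_{iu},t_{jv})$. The instance has size polynomial in $k$ and $N$, and $\|A\|_\infty=1$.

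A clique $(v_1,\dots,v_k)$ gives an exact solution with $x^e_h=t_{hv_h}$ for all $e$ and $h$. Conversely, in an exact solution each $e$ selects a tuple whose constants sum to $s$. So all $e$ select the same tuple, and by~\eqref{eq:nonedge} it is a clique. Exactly one comparison holds in each clause~\eqref{eq:member}, so the binary variables reveal this tuple. We therefore solve the instance, read off a tuple, and accept if it is a clique.

\emph{Treedepth.} Let $s$ be the root. For each $e$, place $x^e_i$ and $x^e_j$ on a path below it, followed by an elimination tree of height $\lceil\log_2k\rceil$ for the path $s^e_1,\dots,s^e_{k-1}$. Every other $x^e_h$ has one neighbor or two adjacent neighbors on this path, and becomes a child of the deepest of them. The private variables of a clause form a path below the deepest variable $x^e_h$ it mentions. Including slack variables, we get $d\le\lceil\log_2k\rceil+13$. Thus $2^d=O(k)$, which proves both claims. \qed
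\end{proof}

\begin{remark}
The hard instances above have blocks with unboundedly many columns. Our results therefore do not classify $\MIP$ for $n$-fold or $2$-stage stochastic matrices with blocks of bounded size. For primal treedepth alone, they also leave open the convex functions that satisfy the hypothesis of neither Theorem~\ref{thm:primal} nor Theorem~\ref{thm:alg}, such as those made of infinitely many linear pieces.
\end{remark}

\end{document}
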